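# Repeated Two-stage Pay-per-click Auctions: Randomized Truthful Mechanisms without Approximation Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a two-stage ad auction, the platform shortlists at most $k$ of $n$ advertisers, observes click-through rates (CTRs) on the shortlist only, and displays at most one ad. The known mechanisms that are truthful for every CTR realization guarantee only a constant fraction of the optimal welfare. We show that this loss is unnecessary when the auction is repeated. In our model advertisers bid once and value clicks, and the mechanism may randomize, leave the slot empty, and pay rebates.

Our main mechanism is truthful for every CTR realization, in expectation over its own coins. When CTRs are independent across ads and i.i.d. over $T$ rounds, its regret against the exact optimum is $\tilde O(n^{3/2}k^{11/2}\sqrt T)$. It runs in time $(nT)^{O(k)}$. Under the same assumptions, a second truthful mechanism has $(1-\epsilon)$-approximation regret $O(nk^2\epsilon^{-2}\log^2(nT))$ and runs in polynomial time for fixed $\epsilon$. Randomization is necessary: deterministic truthful and universally truthful mechanisms in which zero bids pay nothing have linear regret, even with three advertisers and known distributions.

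**KEYWORDS:** Mechanism Design, Combinatorial Bandits, Stochastic Probing, Online Advertising

## 1 INTRODUCTION

An advertising platform cannot run its most accurate CTR model on every candidate ad. It first selects a shortlist, and then evaluates and auctions only the shortlisted ads. A good shortlist depends on the bids, so an advertiser's bid affects whom she competes with. By raising it she may bring in a rival who then beats her, which violates the monotonicity that truthfulness requires.

Goel et al. [9] proved that this effect costs single-round eligibility mechanisms a constant fraction of the welfare, and gave a truthful $\frac{e-1}{2e}$-approximation. Li et al. [15] introduced the repeated problem with unknown CTR distributions. They obtained regret $O(T^{2/3})$ against that fraction of the optimum and asked whether $O(\sqrt T)$ approximation regret is possible. Without incentives, regret $\tilde O(\sqrt{nT})$ against the full optimum is attainable [12]. The basic question is therefore whether truthfulness must cost a constant fraction of the welfare forever.

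We show that it need not, for per-click values and randomized mechanisms. The main obstacle is that truthfulness must hold on every table of CTRs. A table may contain a harmful correlation among the members of a single shortlist. There are exponentially many shortlists, and a run at one bid profile does not see what a run at another profile sees.

Our starting point is a property of welfare maximization. Call an advertiser's marginal contribution to the optimal welfare her *rent*, and sort the advertisers by decreasing rent. The optimal shortlist is a prefix of this order, and nobody overtakes an advertiser when she raises her bid. Her competitors may change, but the set ahead of her only shrinks. We therefore promise each advertiser her expected share of clicks, and withdraw the promise only if she and those ahead of her produce abnormal data. Whatever can hurt her at a high bid is then also visible at her lower shortlisted bids.

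Our contributions are as follows.

- We give an ex-post truthful and individually rational (IR) mechanism with regret $\tilde O(n^{3/2}k^{11/2}\sqrt T)$ against the exact optimum (Theorem 3 and Proposition 2). The exponent of $T$ is optimal, since $k=1$ contains the classical bandit problem [1].
- We give a simpler ex-post truthful and IR mechanism that, for every fixed $\alpha<1$, runs in polynomial time and has $\alpha$-approximation regret polylogarithmic in $T$ (Theorem 2 and Proposition 1).
- We prove that normalized universally truthful mechanisms have regret $\Omega(T)$, with any second-stage rule (Theorem 1).

## 2 MODEL AND PRELIMINARIES

There are $n$ advertisers, a shortlist size $k\le n$, and a known horizon $T\ge2$. Advertiser $i$ has a private value $v_i\in[0,1]$ per click and submits one bid $b_i\in[0,1]$. A *realization table* $\mathbf C=(c_{it})\in[0,1]^{n\times T}$ is fixed in advance. Its $t$-th column is $\mathbf c_t$. Round $t$ has two stages.

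- **First stage.** The mechanism chooses $K_t\subseteq[n]$ with $|K_t|\le k$.
- **Second stage.** It observes $c_{it}$ for $i\in K_t$ and chooses display probabilities $x_{it}\ge0$, zero outside $K_t$, with $\sum_i x_{it}\le1$.

Advertiser $i$ receives $Y_i=\sum_t c_{it}x_{it}$ clicks, pays $P_i$, and has utility $v_iY_i-P_i$. Decisions and payments are measurable functions of the bids, the observed entries and the mechanism's coins. The display lotteries are already averaged out in $Y_i$, so "coins" means all other randomness.

**Definition 1.** Let the columns be i.i.d. from an unknown product distribution $D=D_1\times\dots\times D_n$ with means $\mu_i$. Let $\mathrm{OPT}_D(\mathbf v)=\max_{|K|\le k}\mathbb E\max_{i\in K}v_ic_i$. Under truthful bidding, the *$\alpha$-approximation regret* is
$$Reg^\alpha(T)=\alpha T\cdot\mathrm{OPT}_D(\mathbf v)-\mathbb E\sum_i v_iY_i .$$
The *regret* is $Reg(T)=Reg^1(T)$.

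**Definition 2.** A mechanism is *ex-post truthful* if, for every table and all bids of the others, bidding $v_i$ maximizes $i$'s expected utility over the coins. It is *universally truthful* if this holds for each outcome of the coins. It is *ex-post IR* if truthful bidding never gives negative utility, and *normalized* if a zero bid pays zero.

**Definition 3.** An allocation rule is *ex-post monotone* if $\mathbb E[Y_i]$ is nondecreasing in $b_i$ for every $i$, every table and every $\mathbf b_{-i}$.

**Lemma 1** (Babaioff et al. [2]). *For every ex-post monotone rule and $\gamma\in(0,1)$, there is an ex-post truthful and ex-post IR mechanism that runs the rule once on modified bids. Each bid is left unchanged with probability $1-\gamma$. Advertiser $i$ pays $b_i$ per click if her bid is unchanged and $b_i(1-1/\gamma)$ per click otherwise. Expected payments are nonnegative.*

**Comparison with Li et al. [15].** The feedback, the benchmark and the quantification over tables are theirs. There are two differences.

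First, they fix a second-price second stage and a deterministic mechanism. We allow withholding and randomized payments, and use the notion of ex-post truthfulness from [2].

Second, their utility credits $v_i$ per display, although their welfare credits it per click. We count clicks in both. Their linear lower bound depends on this distinction: in their example, a higher bid lowers the display probability from $0.7$ to $0.5$ but raises expected clicks from about $0.28$ to $0.4$. Our results do not contradict that bound.

We write $x^+=\max(x,0)$. If $f\in[0,1]$ has mean $y\le\mu$, then $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathbb E\,e^{-\lambda(f-y)}\le e^{\lambda^2\mu/2}\qquad(\lambda\ge0).\tag{1}$$

## 3 IMPOSSIBILITY RESULT

Per-click values and a free choice of second stage do not suffice by themselves.

**Theorem 1.** *For $n=3$ and $k=2$, there is a product distribution $D$ on which every normalized universally truthful mechanism has $Reg(T)\ge T/4000$ for some value profile, even if it knows $D$.*

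**Lemma 2** (Myerson [18]). *Fix the table and coins of such a mechanism. The utility of a truthful advertiser $i$ with value $v$ is $\int_0^vY_i(u,\mathbf b_{-i})\,du$.*

*Proof of Theorem 1.* Let $c_1=1$, $c_2\sim\mathrm{Bernoulli}(1/2)$ and $c_3\sim\mathrm{Bernoulli}(1/10)$. Let $\mathbf v=(u,1/2,1)$ with $u\in[0,1/2]$. By padding shortlists and ignoring the extra observations, assume $|K_t|=2$. The expected maxima of $\{2,3\}$, $\{1,2\}$ and $\{1,3\}$ are
$$0.325,\qquad0.25+0.5u,\qquad0.1+0.9u.$$
These sets are optimal, by a margin of at least $0.01$, on $J_1=[0,0.125]$, $J_2=[0.175,0.35]$ and $J_3=[0.4,0.5]$ respectively.

Fix $t$, the coins, and the columns before $t$. This fixes the shortlist $K_t(u)$ for every $u$. Let $g(u)\ge0$ be the conditional expected regret of round $t$, and let
$$a(u)=\mathbb E[x_{1t}(u)\mid c_{2t}=0]-\mathbb E[x_{1t}(u)\mid c_{2t}=1]\ge-1.$$
On $J_1\cup J_2\cup J_3$ we have $a(u)\ge\mathbb I\{u\in J_2\}-200g(u)$, by three cases:

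- If $K_t(u)$ is not optimal, then $g(u)\ge0.01$.
- If it is optimal and $u\notin J_2$, then $a(u)=0$.
- If it is optimal and $u\in J_2$, then $g(u)\ge\frac12\min(u,\frac12-u)(1-a(u))\ge0.075(1-a(u))$.

The remaining values of $u$ have measure $0.1$, so
$$\int_0^{1/2}a\ \ge\ 0.075-200\int_0^{1/2}g.\tag{2}$$

Suppose $2\notin K_t(1/2)$. Set all columns after $t$ to zero, which does not affect rounds up to $t$. Changing $c_{2t}$ now changes nothing that the run at $u=1/2$ observes, so it leaves advertiser 1's utility in that run unchanged. By Lemma 2 it leaves $\int_0^{1/2}x_{1t}(u)\,du$ unchanged. Hence $\int a=0$, and (2) gives $\int g\ge3/8000$. If instead $2\in K_t(1/2)$, then $g(1/2)\ge0.05$.

In both cases $\int_0^{1/2}g+g(1/2)\ge3/8000$. Taking expectations and summing over $t$, some $u$ has regret at least $T/4000$. □

## 4 TRUTHFUL BANDIT MECHANISMS

We first introduce the rent order. We then use it in an explore-then-commit (ETC) mechanism, and finally extend it to bid-dependent exploration. Sections 4.2 and 4.3 set their parameters separately.

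### 4.1 Plans and the Rent Order

A *plan* $o$ consists of a possibly empty shortlist $K(o)$ and a nondecreasing score function of the CTR for each member. The member with the highest score wins, with ties going to the lowest index. Let
$$f_i^o(\mathbf c)=c_i\,\mathbb I\{i\text{ wins}\},\qquad y_i(o,D)=\mathbb E_Df_i^o.$$
For $A\subseteq K(o)$, the plan $o|A$ keeps only the members of $A$. Thus $f_i^{o|A}\ge f_i^o$ for $i\in A$.

Consider a finite family of plans containing the empty plan. Give each plan a *promise vector* $\mathbf z(o)\ge0$ supported on $K(o)$ and an *offset* $\xi(o)$, both independent of the bids. Define
$$W(o,\mathbf b)=\mathbf b\cdot\mathbf z(o)+\xi(o),\qquad V(\mathbf b)=\max_oW(o,\mathbf b),\qquad r_j(\mathbf b)=V(\mathbf b)-\max_{o:\,j\notin K(o)}W(o,\mathbf b).$$
We compare plans by $W$, breaking ties by a fixed order. The best plan is $o(\mathbf b)$, and $r_j$ is the *rent* of $j$.

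**Definition 4** (Rent order). Advertiser $j$ precedes $i$ if the best plan without $j$ is worse than the best plan without $i$, or if these plans coincide and $j<i$. Let $H_i(\mathbf b)$ consist of $i$ and her predecessors.

**Lemma 3.** *Let $i\in K(o(\mathbf b))$, and obtain $\mathbf b'$ by raising $b_i$. Then $i\in K(o(\mathbf b'))$, $z_i(o(\mathbf b'))\ge z_i(o(\mathbf b))$, and*
$$H_i(\mathbf b')\subseteq H_i(\mathbf b)\subseteq K(o(\mathbf b)).$$

*Proof.* Raising $b_i$ lowers no value and leaves the values of plans without $i$ unchanged. So $i$ stays shortlisted. Moreover, the best plan without $i$ is unchanged, while the best plan without $j$ can only improve. This gives the first inclusion. If $j$ precedes $i$, the best plan without $j$ is no better than the best plan without $i$, which is worse than $o(\mathbf b)$. Hence $j\in K(o(\mathbf b))$. Adding the optimality inequalities at $\mathbf b$ and $\mathbf b'$ gives the claim on $z_i$. □

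### 4.2 Polynomial-time Mechanism

Fix $\epsilon\in(0,1/10]$. Assume $T\ge n/\epsilon$, since otherwise displaying nothing meets the bound below. Set
$$q=1+\epsilon,\qquad M=\lceil\log_qT\rceil+1,\qquad L=\lceil\log_q\epsilon^{-2}\rceil+1,$$
$$m=\lfloor\epsilon T/n\rfloor,\qquad\Lambda=\ln\big(4n(M+L+1)T\big),\qquad\sigma=kM\Lambda/m.$$
The bid grid is $\{0\}\cup\{q^{-a}:0\le a<M\}$. Let $\rho(b)\in\{0,\dots,M\}$ be the rank of a grid point in increasing order.

In this subsection, a plan gives each member a weight $w_i=q^a$ with integer $|a|\le M+L$. Her score is the number of $l\in\{0,\dots,L-1\}$ with $w_ic_i\ge q^{-l}$. Offsets are zero. Let $\hat D$ be the product of the empirical distributions of $m$ samples per advertiser. The next lemma is proved in Appendix A.

**Lemma 4.**

1. *For every $D$ and grid profile $\mathbf b$, some plan has $\mathbf b\cdot\mathbf y(o,D)\ge(1-3\epsilon)\mathrm{OPT}_D(\mathbf b)-1/T$.*
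2. *There are promises, depending only on $\hat D$, with $(1-\epsilon)y_i(o,\hat D)\le z_i(o)\le y_i(o,\hat D)$. For these, $o(\mathbf b)$ and the rent order can be computed in $\mathrm{poly}(n,T)(k\log T/\epsilon)^{O(L)}$ arithmetic operations.*
3. *For samples from $D$, with probability at least $1-1/T$, all $o$ and $i$ satisfy $|y_i(o,\hat D)-y_i(o,D)|\le\epsilon y_i(o,D)+\sigma$.*

Let $S_i$ be the sum of $i$'s samples. Her *demand* is
$$d_i(\mathbf b)=\big((1-\epsilon)z_i(o(\mathbf b))-5\sigma\big)^+.$$
A prefix $A\subseteq K(o(\mathbf b))$ of the rent order *fails at round $t$* if some $j\in A$ and some interval $I\subseteq(nm,T]$ ending at $t$ satisfy
$$\sum_{t'\in I}f_j^{o(\mathbf b)|A}(\mathbf c_{t'})<|I|\,d_j(\mathbf b)-\frac{S_j}{kM}.\tag{3}$$
For shortlisted $i$, let $\tau_i(\mathbf b)$ be the first round at which a prefix contained in $H_i(\mathbf b)$ fails, or $T+1$ if there is none. Let
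$$\tau_i^*(\mathbf b)=\min_{\text{grid points }u\ge b_i}\tau_i(u,\mathbf b_{-i}).$$
This definition refers to runs that never take place. By Lemma 3, however, it involves only advertisers in $H_i(\mathbf b)\subseteq K(o(\mathbf b))$. The mechanism can therefore evaluate it online.

**Algorithm 1** (An ETC mechanism with rent priorities).

1. Round the bids down to the grid.
2. *Exploration phase.* Shortlist each $i$ alone for $m$ rounds, displaying her ad with probability $\rho(b_i)/M$. Compute $\hat D$ and the sums $S_i$.
3. *Exploitation phase.* In each remaining round $t$:
   - Shortlist $K(o(\mathbf b))$, and credit $d_i(\mathbf b)$ clicks to each member with $t<\tau_i^*(\mathbf b)$.
   - Run $o(\mathbf b)|A_t$, where $A_t$ is the prefix of members with $t<\tau_i(\mathbf b)$.
   - If the winner $i$ has $t<\tau_i^*(\mathbf b)$, choose the largest $x_{it}\le1$ for which $c_{it}x_{it}$ is at most her unserved credit. Otherwise display nothing.

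The mechanism applies Lemma 1 to this rule with $\gamma=\epsilon/n$.

**Theorem 2.** *Algorithm 1 runs in polynomial time for fixed $\epsilon$. For every product distribution,*
$$Reg^{1-9\epsilon}(T)=O\big(nk^2\epsilon^{-2}\log^2(nT)\big).$$

Let $Q_i(\mathbf b)=d_i(\mathbf b)(\tau_i^*(\mathbf b)-nm-1)$ be the total credit of a shortlisted $i$. Let $Q_i(\mathbf b)=0$ for the others.

**Lemma 5.** *On every table,*
$$Q_i+(\rho(b_i)-1)\frac{S_i}M\ \le\ Y_i\ \le\ Q_i+\rho(b_i)\frac{S_i}M.$$

*Proof.* Exploration gives exactly $\rho(b_i)S_i/M$ clicks. The unserved credit after a round $t<\tau_i^*$ is the largest value of $|I|d_i-\sum_{t'\in I}f_i^{o(\mathbf b)|A_{t'}}(\mathbf c_{t'})$ over possibly empty intervals $I$ ending at $t$. The prefix $A_{t'}$ only shrinks, so $I$ splits into at most $k$ intervals on which it is constant and has not failed. By (3), the unserved credit is at most $S_i/M$. □

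*Proof of Theorem 2.* The running time follows from Lemma 4(2). Let $\mathbf b$ be the rounded values, and condition on exploration data satisfying Lemma 4(3).

A test (3) with $d_j=0$ cannot fail. If $d_j>0$, the tested variable has mean $y\ge d_j+4\sigma$. Then $\mu_j\ge4\sigma$, and Lemma 4(3) for a singleton plan gives $S_j\ge m\mu_j/2$. By (1) with $\lambda=8\sigma/\mu_j$, the test fails with probability at most
$$\exp\big(-\lambda S_j/(kM)\big)\le e^{-4\Lambda}.$$
At most $k^3(M+1)T^2\le e^{4\Lambda}/T$ tests are used. So with probability at least $1-1/T$ none fails. Lemma 5 then gives $Y_i\ge(1-\epsilon)Td_i$ whenever $b_i>0$.

Rounding gives $\mathrm{OPT}_D(\mathbf b)\ge(1-\epsilon)\mathrm{OPT}_D(\mathbf v)-1/T$. Comparing $o(\mathbf b)$ with the plan of Lemma 4(1),
$$\sum_ib_id_i\ge(1-\epsilon)V(\mathbf b)-5k\sigma\ge(1-7\epsilon)\mathrm{OPT}_D(\mathbf v)-6k\sigma-2/T.$$
The failure events have total probability at most $2/T$, and Lemma 1 changes no bid with probability at least $1-\epsilon$. Hence $Reg^{1-9\epsilon}(T)\le6k\sigma T+4$. Finally, $\sigma T\le2nkM\Lambda/\epsilon$, where $M=O(\epsilon^{-1}\log T)$ and $\Lambda=O(\log(nT))$. □

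**Proposition 1.** *Algorithm 1 is ex-post truthful and ex-post IR.*

*Proof.* Fix a table. The promises and $S_i$ do not depend on the bids. By Lemma 3 and the definition of $\tau_i^*$, the credit $Q_i$ is nondecreasing in $b_i$. So the lower bound of Lemma 5 at one grid point is at least the upper bound at the preceding point. The rule is ex-post monotone, and Lemma 1 applies. □

### 4.3 $\tilde O(\sqrt T)$ Mechanism

Tuning $\epsilon$ in Theorem 2 gives exact regret only of order $T^{2/3}$. Reaching $\sqrt T$ requires three changes.

1. Exploration must depend on the bids. We define the estimates from the table alone, and observe only the part of them that matters at the submitted bids.
2. Large rents are then known only approximately. We average over several approximate rent orders and prove a robust form of Lemma 3.
3. We cannot pay for unserved credit at every step of the bid grid. We pay only when the plan changes, and perturb the plans to make these changes cheap on average.

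**Plans and parameters.** The bid grid is now $\mathcal G=\{0,1/T,\dots,1\}$. Plans have scores $w_ic_i$ with $w_i\in\mathcal G$. Their number is $N\le(1+n(T+1))^k$. Set
$$\Lambda=\ln(kNT^3),\qquad\eta=\frac1{200k},\qquad\Gamma=\frac{40}\eta,\qquad\kappa=\frac1{2k}.$$
For $a\ge0$, set
$$\delta_a=10^{-a},\qquad e_a=5k^2\delta_a,\qquad\nu_a=e_a/\Lambda,\qquad\ell_a=\lceil\Lambda/\delta_{a+1}^2\rceil.$$
Let $\bar a$ be the least $a$ with $n\ell_a\ge T$. The set of *scales* $\mathcal H_a$ is the geometric sequence with ratio $1+\eta$ that starts at $h_0=\nu_a/T$ and ends at its first term exceeding $2+\Gamma e_a$. Put
$$R=2k\max_{a\le\bar a}|\mathcal H_a|,\qquad m=\Big\lceil2nk^2(R+1)^2\Lambda\sum_{a\le\bar a}\nu_a^{-1}\Big\rceil.$$
We have $\Lambda=O(k\log(nT))$ and $R=O(k^2\log(nT))$. If $\bar a\ge1$, then $1/\delta_{\bar a}<\sqrt{T/(n\Lambda)}$, so
$$nm=O\big(n^{3/2}R^2\Lambda^{3/2}\sqrt T\big).\tag{4}$$
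If $\bar a=0$ or $nm\ge T$, displaying nothing meets the bound of Theorem 3. We assume otherwise.

The first $nm$ rounds give each advertiser $m$ rounds alone. Let $\hat\mu_i$ be her average CTR in them. Phases $a=0,1,\dots$ follow until the horizon ends. Phase $a$ consists of blocks $(a,1),\dots,(a,n)$ of $\ell_a$ rounds each.

**Estimates.** We measure the distance between two distributions by the supremum distance between their CDFs. Let $D_j^0$ be the point mass at zero. Let $D_j^{a+1}$ be the empirical distribution of row $j$ over block $(a,j)$, provided it is within $2\delta_a$ of $D_j^a$. Otherwise let $D_j^{a+1}=D_j^a$. Define
$$z_i^a(o)=\big(y_i(o,D^a)-2k\delta_a\big)^+.$$
These are functions of the table, whether or not the mechanism observes the entries involved.

Each $f_i^o$ takes values in $[0,1]$ and is monotone in each coordinate. Moving every marginal by at most $\delta$ therefore changes $y_i$ by at most $k\delta$. For $p\le a$, the distance between $D_j^p$ and $D_j^a$ is at most $3\delta_p$. Hence, on every table,
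$$\|\mathbf z^p(o)-\mathbf z^a(o)\|_1\le e_p\qquad(p\le a).\tag{5}$$

**First stage.** Block $(a,j)$ uses promises $\mathbf z=\mathbf z^a$ and offsets
$$\xi(o)=(\Gamma e_{a+1}+4e_a)\,\mathbb I\{j\in K(o)\}+E_o,$$
where the $E_o$ are independent exponentials with mean $\nu_a$. The exponentials for all blocks are drawn at the start. If any exceeds its $e_a$, the mechanism *aborts* and displays nothing after round $nm$. Otherwise $0\le\xi\le\Gamma e_a/8$, so the largest scale is at least twice every rent. Best plans at grid profiles are almost surely unique.

From now on, fix a block of a run that does not abort, and number its rounds $1,\dots,\ell$. Write $o=o(\mathbf b)$, $K=K(o)$ and $z_i=z_i(o)$. The shortlist is $K$ throughout the block. The next lemma is proved in Appendix A.

**Lemma 6.** *For each scale $h$ there are bid-independent promises $\mathbf z^h$ with $\|\mathbf z^h(o')-\mathbf z(o')\|_1\le\eta h$ for all $o'$, and $\mathbf z^{h_0}=\mathbf z$, with the following property. Let $W^h(o',\mathbf b)=\mathbf b\cdot\mathbf z^h(o')+\xi(o')$, and call the distance of $W^h(o',\mathbf b)$ from its maximum over plans the $h$-gap of $o'$ at $\mathbf b$. At the start of the block the mechanism can compute:*

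- *the plan $o$, and $D_i^a$ for all $i\in K$;*
- *all plans with $h$-gap at most $2h$ at $\mathbf b$, together with their vectors $\mathbf z^h$.*

In particular, the $h$-gap of a plan differs from its true gap $V-W$ by at most $2\eta h$.

**Orders.** For $j\in K$, a *$(j,h)$-witness* is a plan $o'$ without $j$ such that $W^h(o',\mathbf b)\ge W^h(o,\mathbf b)-h$. Let $\hat r_j$ be the least scale that has a witness. The largest scale always has one. Then
$$r_j\le(1+2\eta)\hat r_j,\qquad\text{and}\qquad r_j\ge(1-3\eta)\hat r_j\ \text{ if }\hat r_j>h_0.\tag{6}$$
The second inequality holds because the scale $\hat r_j/(1+\eta)$ has no witness. For each $p\in K$, *order $p$* sorts $K$ by decreasing $\hat r_j$ after multiplying $\hat r_p$ by $1+20\eta$. Ties go to the lowest index.

For $i\in K$, give each pair $(j,h)$ a state. The state is $2$ if some witness has $z_i^h(o')\ge z_i^h(o)$, it is $1$ if there is no witness, and it is $0$ otherwise. The *counter* $\chi_i\in[0,R]$ is the sum of these states. It will record changes of the orders as $b_i$ rises.

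**Rates.** A set $S\subseteq[n]$ is *bad at time $t$* if some plan $o'$ with $K(o')\subseteq S$, some $j\in K(o')$ and some interval $I\subseteq[1,t]$ satisfy
$$\sum_{t'\in I}f_j^{o'}(\mathbf c_{t'})<|I|\,z_j(o')-\sqrt{4\hat\mu_j\Lambda|I|}.\tag{7}$$
Badness does not depend on the bids. It persists in time and passes to supersets.

We next bound the rate that $i\in K$ could obtain at a lower bid without $j\ne i$ being observed. Call a plan *$(i,j,h)$-relevant* if it contains $i$, omits $j$, and has $h$-gap at most $2\eta h$ at $(u,\mathbf b_{-i})$ for some grid point $u\le b_i$. Call $h$ *admissible* for $i$ if some plan without $i$ has $h$-gap at most $h$ at $\mathbf b$. Every scale $h\ge2r_i$ is admissible. With $\max\emptyset=0$ and $\min\emptyset=\infty$, define
$$\phi_{ij}=\min_{h\text{ admissible}}\ \max_{o'\ (i,j,h)\text{-relevant}}\big(z_i^h(o')+\eta h\big),\qquad\Phi_i(t)=\min_{S\text{ bad at }t}\ \max_{j\in S\setminus\{i\}}\phi_{ij}.$$
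The *rate* of $i$ is
$$g_i(t)=\begin{cases}\kappa z_i+(1-\kappa)\min(z_i,\Phi_i(t))&\text{if }r_i>2h_0\text{ and }\Phi_i(t)>0,\\0&\text{otherwise.}\end{cases}$$
Let $G_i(t)=\sum_{t'\le t}g_i(t')$.

**Second stage.** Let $A_t^p$ be the longest prefix of order $p$ that is not bad at time $t$. The *supply* of $i\in K$ is
$$s_i(t)=\frac1{|K|}\sum_{p\in K}f_i^{o|A_t^p}(\mathbf c_t).$$
Put $B_i(t)=\sqrt{4k\hat\mu_i\Lambda t}$. Her cumulative clicks in the block are given by $X_i(0)=0$ and
$$X_i(t)=\min\big(X_i(t-1)+s_i(t),\,F_i(t)\big),\qquad F_i(t)=\max_{0\le t'\le t}\big[G_i(t')-(R-\chi_i)B_i(t')\big].\tag{8}$$

**Algorithm 2** (A mechanism with coarse rent priorities).

1. Round the bids down to $\mathcal G$ and draw the exponentials.
2. Shortlist each $i$ alone for $m$ rounds, displaying her ad with probability $b_i$.
3. Unless the mechanism aborts, shortlist $K$ in each block and set $x_{it}=(X_i(t)-X_i(t-1))/c_{it}$ for $i\in K$, with $0/0=0$.

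The mechanism applies Lemma 1 to this rule with $\gamma=T^{-1/2}$.

Since $F_i$ is nondecreasing, the increments of $X_i$ lie in $[0,s_i(t)]$. Each order has at most one winner, so $\sum_ix_{it}\le1$. Appendix A verifies that the algorithm uses only observed entries. Enumerating the plans implements it in $(nT)^{O(k)}$ operations.

**Theorem 3.** *For every product distribution, Algorithm 2 achieves*
$$Reg(T)=O\big(n^{3/2}k^{11/2}\sqrt T\,\log^{7/2}(nT)\big).$$

The analysis uses three lemmas. The first is the robust form of Lemma 3.

**Lemma 7.** *Let $i\in K$ have $r_i>2h_0$. If $j$ precedes $i$ in some order, then $\phi_{ij}\le z_i/(2k)$. If $j$ precedes $i$ in order $i$, then $\phi_{ij}=0$.*

*Proof.* Write $r=r_i$. In both cases $\hat r_j\ge\hat r_i/(1+20\eta)>h_0$. So (6) gives $r_j\ge(1-25\eta)r$. In the second case it gives
$$r_j\ge(1-5\eta)(1+20\eta)r>(1+12\eta)r.$$

Choose a scale $h\in[2r,3r]$. It is admissible. Let $o'$ be $(i,j,h)$-relevant through the bid $u$. Its true gap at $(u,\mathbf b_{-i})$ is at most $4\eta h\le12\eta r$.

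Let $x=V(\mathbf b)-V(u,\mathbf b_{-i})$. The best plan without $i$ shows that $x\le r$, and the plan $o$ shows that $x\le(b_i-u)z_i$. Since $o'$ omits $j$,
$$V(\mathbf b)-r_j\ge W(o',\mathbf b)\ge V(\mathbf b)-x-12\eta r+(b_i-u)z_i(o').$$
Therefore
$$0\le(b_i-u)z_i(o')\le x-r_j+12\eta r.\tag{9}$$
In the second case the right side is negative. No relevant plan exists, so $\phi_{ij}=0$.

In the first case, (9) gives $(b_i-u)z_i(o')\le37\eta r$ and
$$(b_i-u)z_i\ge x\ge(1-37\eta)r\ge r/2.$$
Hence $z_i(o')\le74\eta z_i$ and $r\le2z_i$. It follows that
$$z_i^h(o')+\eta h\le z_i(o')+6\eta r\le86\eta z_i\le z_i/(2k).\qquad\square$$

**Lemma 8.** *On every table, for $i\in K$ and $0\le t\le\ell$,*
$$G_i(t)-(R-\chi_i+1)B_i(t)\ \le\ X_i(\ell)\ \le\ F_i(\ell).$$

*Proof.* Let $\pi(t)$ be the fraction of orders $p$ with $i\in A_t^p$. We claim that $g_i(t)\le\pi(t)z_i$. This is clear if $\pi(t)=1$ or $r_i\le2h_0$. Otherwise $i$ and her predecessors form a bad set in some order. Lemma 7 gives $\Phi_i(t)\le z_i/(2k)$, so $g_i(t)\le z_i/k$. This suffices if $\pi(t)>0$, since then $\pi(t)\ge1/k$. If $\pi(t)=0$, order $i$ also provides such a bad set, so $\Phi_i(t)=0$ and $g_i(t)=0$.

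Fix an interval $I$ and an order $p$. The rounds of $I$ with $i\in A_t^p$ split into at most $k$ intervals on which $A_t^p$ is a constant set $A$ that is not bad. On each of them (7) is false for $o|A$ and $i$, and $z_i(o|A)\ge z_i$. Summing, applying Cauchy–Schwarz and averaging over $p$ gives
$$\sum_{t\in I}s_i(t)\ge\sum_{t\in I}\pi(t)z_i-B_i(|I|)\ge\sum_{t\in I}g_i(t)-B_i(|I|).$$
Unrolling (8) now yields
$$X_i(t)=\min_{0\le t'\le t}\Big[F_i(t')+\sum_{t'<t''\le t}s_i(t'')\Big]\ge G_i(t)-(R-\chi_i+1)B_i(t).$$
Finally, $X_i$ is nondecreasing and bounded by $F_i$. □

The third lemma is proved in Appendix A.

**Lemma 9.** *Fix a table and a block of phase $a$. Take probabilities over the exponentials, without conditioning on the abort event.*

1. *The best plan at $\mathbf b$ leads every other plan by more than $2h_0$ with probability at least $1-2/T$.*
2. *Obtain $\mathbf b'$ by raising $b_i$ by $1/T$, and let $\Delta=z_i(o(\mathbf b'))-z_i(o(\mathbf b))$. Almost surely $\Delta>0$ whenever the two plans differ. With $0/0=0$,*
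$$\mathbb E\big[\mathbb I\{o(\mathbf b)\ne o(\mathbf b')\}/\Delta\big]\le1/(T\nu_a).$$

*Proof of Theorem 3.* The following events fail with total probability $O(1/T)$.

- The mechanism does not abort. This fails with probability at most $NTe^{-\Lambda}$.
- Each $D_j^a$ is within $\delta_a$ of $D_j$. By the DKW inequality [16], the empirical distribution of block $(a,j)$ is within $\delta_{a+1}$ of $D_j$ except with probability $2e^{-2\Lambda}$. When this holds for all blocks, every update is accepted.
- We have $\hat\mu_j\ge\mu_j/2$ whenever $\mu_j\ge\delta_{\bar a}$. This follows from a Chernoff bound, since $m\ge8\Lambda/\delta_{\bar a}$.

On these events,
$$y_j(o',D)-3k\delta_a\le z_j^a(o')\le\big(y_j(o',D)-k\delta_a\big)^+.$$
Condition on the columns before a block, and suppose they satisfy these events. Inequality (7) cannot hold if $z_j(o')=0$. Otherwise $z_j(o')\le y_j(o',D)$ and $\hat\mu_j\ge\mu_j/2$. By (1), it then holds with probability at most $e^{-2\hat\mu_j\Lambda/\mu_j}\le e^{-\Lambda}$. There are at most $kNT^2$ such inequalities in total. So, except with probability $O(1/T)$, the events above hold and no set is ever bad.

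Let $\mathbf b$ be the rounded values. If the event of Lemma 9(1) also holds in a block, every member has $r_i>2h_0$ and $g_i\equiv z_i$. Compare $o$ with the plan that uses an optimal shortlist and weights $\mathbf b$. This gives
$$\mathbf b\cdot\mathbf z(o)\ge\mathrm{OPT}_D(\mathbf v)-1/T-3k^2\delta_a-\Gamma e_a/8.$$
Since $\ell\le\ell_a$, we have $\ell\delta_a=O(\sqrt{\Lambda\ell})$. By Lemma 8, the block contributes expected regret
$$O\big((\Gamma k^2+k^{3/2}R)\sqrt{\Lambda\ell}+\ell/T\big).$$
There are $O(n\log T)$ blocks, so the sum of $\sqrt\ell$ over them is $O(\sqrt{nT\log T})$. The first $nm$ rounds cost at most $nm$, and Lemma 1 costs at most $n\sqrt T$. Together with (4), this proves the theorem. □

**Proposition 2.** *Algorithm 2 is ex-post truthful and ex-post IR.*

*Proof.* Fix a table and a grid profile $\mathbf b$, and obtain $\mathbf b'$ by raising $b_i$ by $1/T$. Use the same exponentials in both runs, and mark quantities at $\mathbf b'$ with primes. In the first $nm$ rounds, $i$ gains exactly $m\hat\mu_i/T$ clicks. We bound her loss in each block. She loses nothing if the mechanism aborts or $i\notin K$, so assume otherwise.

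Raising $b_i$ does not decrease $z_i$ or $r_i$. It can only remove admissible scales and add relevant plans. Hence $\Phi_i'\ge\Phi_i$. Writing $\Delta=z_i'-z_i$, we obtain
$$g_i'(t)\ge g_i(t)+\kappa\Delta\quad\text{whenever }g_i(t)>0.\tag{10}$$
In particular $G_i'\ge G_i$.

*Case 1: the plan is unchanged.* A witness $\tilde o$ with $z_i^h(\tilde o)\ge z_i^h(o)$ remains a witness, and any new witness has $z_i^h(\tilde o)>z_i^h(o)$. So no state decreases, and a state strictly increases whenever the existence of a witness changes.

If $\chi_i'=\chi_i$, the orders and the supply are therefore unchanged. Also $F_i'\ge F_i$, so (8) gives $X_i'(\ell)\ge X_i(\ell)$. If $\chi_i'\ge\chi_i+1$, Lemma 8 gives $X_i'(\ell)\ge F_i(\ell)\ge X_i(\ell)$.

*Case 2: the plan changes.* Since $\Phi_i$ is nonincreasing in time, $g_i$ is positive exactly on an initial segment $[1,t]$, possibly empty. Thus $X_i(\ell)\le G_i(t)$. By Lemma 8 and (10),
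$$X_i(\ell)-X_i'(\ell)\le(R+1)\sqrt{4k\hat\mu_i\Lambda t}-\kappa\Delta t\le\frac{2k^2(R+1)^2\Lambda\hat\mu_i}\Delta,$$
where the last step maximizes over $t\ge0$.

By Lemma 9(2), the expected loss over all blocks is at most
$$\frac{\hat\mu_i}T\cdot2nk^2(R+1)^2\Lambda\sum_{a\le\bar a}\nu_a^{-1}\le\frac{m\hat\mu_i}T.$$
The initial gain covers this loss. The rule is ex-post monotone, and Lemma 1 applies. □

## 5 RELATED WORKS

**Two-stage Advertising Systems.** The closest works are Goel et al. [9] and Li et al. [15], discussed above. Wang et al. [21] design a two-stage auction for value-maximizing bidders. Our mechanisms avoid the single-round gap of [9] by imposing monotonicity on cumulative clicks and designing both stages together. Linking many decisions to relax incentive constraints goes back to Jackson and Sonnenschein [13], in a Bayesian model.

**Subset Selection without Incentives.** Approximation schemes for maximizing an expected maximum are given in [5, 17, 20]. Lemma 4 adapts their style of discretization to exact optimization over a bid-independent range, following the maximal-in-range principle [19]. Semi-bandit algorithms appear in [5, 12].

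**Truthful Bandit Mechanisms.** For a single stage, deterministic truthful mechanisms have regret of order $T^{2/3}$ [3, 6]. Our proof of Theorem 1 adapts the observation of [3] that payments cannot depend on unobserved outcomes. Babaioff et al. [2] reach $\tilde O(\sqrt T)$ with randomization. We use their payment reduction and their idea of learning only from designated rounds. Hu and Simchi-Levi [11] obtain square-root regret with monotonicity for adversarial single-slot bandits, and Gatti et al. [8] study multiple slots with externalities.

Adding a small strictly monotone component to absorb incentive errors is a known device; see, for example, [7]. Lemma 9 is in the spirit of perturbed-leader and winner-gap arguments [4, 14]. We are not aware of an earlier use of the rent order to obtain ex-post monotonicity.

## 6 CONCLUSION

With per-click values and independent CTRs, a repeated two-stage auction can be ex-post truthful and approach the exact optimum with regret $\tilde O(\mathrm{poly}(n,k)\sqrt T)$. A normalized universally truthful mechanism cannot achieve sublinear regret.

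The optimal dependence on $n$ and $k$ remains open. So does the best regret attainable without the large, rare rebates of Lemma 1, and the case of values that change between rounds.

## A PROOFS

*Proof of Lemma 4.* **(1)** Let $K$ be an optimal shortlist with its zero bidders removed. Let $Z=\max_{i\in K}b_ic_i$ and $U=\mathbb EZ$. If $U<1/T$, the empty plan suffices. Otherwise choose a power $\theta$ of $q$ in $[U/\epsilon,qU/\epsilon)$ and set $w_i=b_i/\theta$. These weights lie in $[\epsilon q^{-M},\epsilon T]$, so they are allowed. Consider three ranges of $Z$.

- The event $Z<q^{-(L-1)}\theta$ contributes at most $\epsilon^2\theta\le2\epsilon U$ to $\mathbb EZ$.
- If $q^{-(L-1)}\theta\le Z<\theta$, the winner's value is at least $Z/q$.
- Markov's inequality gives $\Pr[Z\ge\theta]\le\epsilon$. By independence, the outcomes in which exactly one member reaches $\theta$ yield welfare at least $(1-\epsilon)\sum_i\mathbb E[b_ic_i\mathbb I\{b_ic_i\ge\theta\}]\ge(1-\epsilon)\mathbb E[Z\,\mathbb I\{Z\ge\theta\}]$.

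The total welfare is at least $(1-\epsilon)(1-2\epsilon)U\ge(1-3\epsilon)U$.

**(2)** For a member $j$ and $-1\le l\le L$, let $\pi_j(l)$ be the empirical probability that her score is at most $l$, rounded down to a power of $1-\epsilon/k$. Zero stays zero. With products over members, define
$$z_i(o)=\sum_{l=0}^L\mathbb E_{\hat D}\big[c_i\,\mathbb I\{i\text{ has score }l\}\big]\prod_{j<i}\pi_j(l-1)\prod_{j>i}\pi_j(l).$$
Without rounding this equals $y_i(o,\hat D)$, which gives the stated bounds. Nonzero empirical probabilities are at least $1/m$, so each product takes $O(k^2\epsilon^{-1}\log T)$ values.

Build a layered graph. A node in layer $i\in\{0,\dots,n\}$ records the number of members $j\le i$, which is at most $k$, and the vectors $\prod_{j\le i}\pi_j$ and $\prod_{j>i}\pi_j$. An edge into layer $i$ is labeled "absent" or with a weight for $i$, and exists when its endpoints are consistent with the label. Its length is $b_iz_i$, which the label and endpoints determine.

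Plans correspond exactly to paths that start with count zero and an empty first product, and end with an empty second product. A longest-path computation, with ties broken lexicographically by labels, finds the best plan. Forcing $j$ to be absent finds the best plan without $j$. The graph has the stated size.

**(3)** Fix $o$ and $i\in K(o)$, and write $y=y_i(o,D)$ and $\hat y=y_i(o,\hat D)$. Cyclically shifting each member's samples expresses $\hat y$ as an average of sample means, each over $m$ independent copies of $f_i^o$. As in Hoeffding [10], Jensen's inequality gives
$$\mathbb E\,e^{\lambda m\hat y}\le\exp\big(my(e^\lambda-1)\big)\qquad(\lambda\in\mathbb R).$$
Taking $\lambda=\pm\epsilon$ shows that $|\hat y-y|\le\epsilon y+k\Lambda/(\epsilon m)$, except with probability $2e^{-k\Lambda}$. Since $M\ge1/\epsilon$, the additive term is at most $\sigma$. There are at most $(2n(M+L+1))^k$ plans, each with at most $k$ members. A union bound finishes the proof. □

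*Proof of Lemma 6.* Define the *level-$p$ deficit* of a plan as the distance of its value $\mathbf b\cdot\mathbf z^p$ from the maximum over plans. Call a plan *$p$-known* if each of its members $j$ was shortlisted in all of the blocks $(0,j),\dots,(p-1,j)$. For such a plan the mechanism can compute the members' estimates $D_j^p$, and hence $\mathbf z^p$.

We claim that, when phase $p$ starts, every plan with level-$p$ deficit at most $\Gamma e_p$ is $p$-known. All plans are $0$-known. Assume the claim for $p$. In each block of phase $p$, the best plan has deficit at most $\Gamma e_p/8$. Maximizing over the $p$-known plans therefore finds it.

Now let $o'$ have level-$(p+1)$ deficit at most $\Gamma e_{p+1}$. By (5), its level-$p$ deficit is at most $\Gamma e_{p+1}+2e_p\le\Gamma e_p$, so it is $p$-known. Let $j\in K(o')$ and let $U$ be the maximum of $\mathbf b\cdot\mathbf z^p$ over plans. In block $(p,j)$, the plan $o'$ has value at least $U+2e_p$, while every plan without $j$ has value at most $U+e_p$. So $j$ is shortlisted in that block. Hence $o'$ is $(p+1)$-known, which proves the claim.

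For a scale $h$ in phase $a$, let $p$ be the largest level $p\le a$ with $4h\le\Gamma e_p$, or $0$ if there is none. Set $\mathbf z^h=\mathbf z^p$. For $h=h_0$ we get $p=a$. If $p<a$, then $4h>\Gamma e_{p+1}=4e_p/\eta$, so (5) bounds the error by $\eta h$.

If $p=0$, all plans are known. Otherwise a plan with $h$-gap at most $2h$ has level-$p$ deficit at most $\Gamma e_p/2+\Gamma e_a/8\le\Gamma e_p$, so it is $p$-known. This includes the maximizer of $W^h$. Computing $h$-gaps among the $p$-known plans therefore gives the required list. □

*Algorithm 2 uses only observed entries.* The plan $o$ has $h$-gap at most $2\eta h$, so every witness has $h$-gap at most $2h$. By Lemma 6, the orders and counters are computable. So are admissibility and, since $\mathbf z^{h_0}=\mathbf z$, the condition $r_i>2h_0$.

Suppose $h$ is admissible for $i$. A plan without $i$ keeps its value when $b_i$ is lowered, so the maximum of $W^h$ falls by at most $h$. No plan's value rises. Hence any plan with $h$-gap at most $2\eta h$ at a lower bid has $h$-gap at most $2h$ at $\mathbf b$. This covers the maximizers at lower bids and all relevant plans, so $\phi_{ij}$ is computable.

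Badness of subsets of $K$ is computable, because their rows are observed throughout the block and their estimates are known. Any other set contains some $j\notin K$. The plan $o$ is then $(i,j,h)$-relevant for every $h$, so $\phi_{ij}\ge z_i$ and $\phi_{ij}>0$. Such a set affects neither $\min(z_i,\Phi_i(t))$ nor whether $\Phi_i(t)>0$. It can be ignored when computing $g_i(t)$. □

*Proof of Lemma 9.* Fix a plan $\tilde o$ and condition on all other exponentials. There is a threshold $\theta$ such that, almost surely, $\tilde o=o(\mathbf b)$ exactly when $E_{\tilde o}>\theta$. For $x\ge0$, the exponential distribution satisfies
$$\Pr[\theta<E_{\tilde o}\le\theta+x]\le\frac x{\nu_a}\Pr[E_{\tilde o}>\theta].\tag{11}$$
For part (1), take $x=2h_0$, remove the conditioning and sum over $\tilde o$.

For part (2), let $o'$ be the best plan other than $\tilde o$ at $\mathbf b'$. The conditioning fixes $o'$ and $\tilde\Delta=z_i(o')-z_i(\tilde o)$. If $\tilde o$ is best at $\mathbf b$ but not at $\mathbf b'$, then $o(\mathbf b')=o'$, $\Delta=\tilde\Delta>0$, and $\theta<E_{\tilde o}\le\theta+\tilde\Delta/T$. By (11), this event contributes at most $\Pr[E_{\tilde o}>\theta]/(T\nu_a)$ to the conditional expectation. Remove the conditioning and sum over $\tilde o$. □
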